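# Under Its Contraction Criterion, Maximum Entropy Relaxation Has the Best Worst-Case Error Order of Any Local Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Maximum entropy relaxation (MER) estimates the *a posteriori* marginals of a Markov random field by iterating a multilinear operator. Suppose that this operator has Lipschitz constant at most $\alpha<1$ in the largest vertexwise total variation distance. It is shown that its fixed point is in error by at most $\alpha^2$ on every finite graph, and that no local algorithm has a better worst-case order. The lower bound uses two labels and a binary symmetric channel with any error probability $0<w<1/2$ such that $w\le 1-\alpha$. In this setting, for every radius $R\ge1$, the least worst-case error of an estimator that sees the observations within distance $R$ lies between $\alpha^2/(2e)$ and $\alpha^2/2$. If the local characteristics need not be consistent, and error is measured against the stationary law of the Gibbs sampler, it equals $\alpha^2/2$. The worst case is taken over graphs, fields, and observations.**

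## I. Introduction

A probabilistic relaxation algorithm keeps a probability vector at each vertex of a graph and repeatedly recomputes it from the vectors at the neighboring vertices [1]. For a Markov random field (MRF) observed in noise, Pelkowitz [2] proposed averaging the exact conditional law of each label over independent draws of the neighboring labels. He called the method maximum entropy relaxation (MER). The same update appears as the factorized neighbors algorithm of Rosen-Zvi, Jordan, and Yuille [3], who note its relation to the hard-spin mean field equations.

Two advantages are put forward in [2]. Multilinearity gives an exact criterion for the operator to be a contraction, and for a fixed graph with a coupling parameter $c$, the error is of second order as $c\to0$. The paper ends by proposing a more elaborate method, minimum discrimination information relaxation (MDR), in the hope of greater accuracy.

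There is good reason to expect that more work at each vertex buys more accuracy. If Dobrushin's coefficient [4] is at most $\delta<1$ for all observations, his comparison theorem [5, ch. 8] shows that observations beyond distance $R$ change a marginal by at most $\delta^{R+1}/(1-\delta)$. Any order is then attainable by a local computation. However, Dobrushin's coefficient maximizes the influence of each neighbor separately, as do the recent spectral refinement of Leake and Oveis Gharan [6] and the product-measure approximation bounds of Reinert and Ross [7]. The contraction modulus $\alpha$ of MER adds the influences at a single configuration and maximizes afterwards, so it can be much smaller.

This paper determines how much accuracy the contraction criterion permits. MER is accurate to within $\alpha^2$, whatever the graph and the number of labels. In the other direction, we construct binary Gibbs fields in which arbitrarily distant observations move one marginal by nearly

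$$\kappa(\alpha)\,\alpha^2,\qquad \kappa(\alpha)=(1-\alpha)^{(1-\alpha)/\alpha}. \tag{1}$$

The factor $\kappa(\alpha)$ is at least $1/e$ and tends to 1 as $\alpha\to1$. Thus no fixed number of iterations of any algorithm improves the worst-case order, even with unlimited messages and full knowledge of the model. For two labels, a single suitably initialized iteration of MER is within a factor $e$ of the best possible. Without the requirement that the local characteristics be consistent, it is exactly minimax.

The upper bound uses the comparison of Gibbs samplers by Stein's method, as in [7] and in Bresler and Nagaraj [8]. The construction was suggested by Rubinstein's function [9], which responds weakly to single coordinates and strongly to blocks. Pelkowitz deferred his convergence criteria to a separate manuscript, which we have not seen, and the elementary Lemma 1 below may overlap with it.

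Section II fixes the notation. Section III proves the upper bounds, and Section IV proves the lower bounds.

## II. Notation and Basic Assumptions

Let $G=(V,E)$ be a finite graph, $B(n)$ the set of neighbors of $n$, and $S$ a finite label set. For a configuration $X=(x_n)\in S^V$, write $X^{m,j}$ for $X$ with $x_m$ replaced by $j$.

The *local characteristics* $\Pi_n(j;X)$ are strictly positive probability vectors in $j$ that depend only on the labels in $B(n)$. They are *consistent* if they are the conditional probabilities of a positive distribution on $S^V$, which is then a Gibbs field. Each label is observed through an independent channel. Given the observations $Y=(y_n)$, the *observation tensors* are

$$A_n(j;X)=\frac{P\{y_n\mid j\}\,\Pi_n(j;X)}{\sum_i P\{y_n\mid i\}\,\Pi_n(i;X)}. \tag{2}$$

For $U\subset S$, put $A_n(U;X)=\sum_{j\in U}A_n(j;X)$.

The Gibbs sampler [10] chooses a vertex $n$ uniformly and redraws its label from $A_n(\cdot\,;X)$. Its unique stationary distribution $\mu^Y$ satisfies

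$$\sum_m E_{\mu^Y}\sum_j A_m(j;X)\,[g(X^{m,j})-g(X)]=0 \tag{3}$$

for every function $g$. For a Gibbs field, $\mu^Y$ is the *a posteriori* distribution. Characteristics that are specified directly, as in Example 2 of [2], need not be consistent. For these we take $\mu^Y$ as the target, as is done for dependency networks [11]. In either case, applying (3) to an indicator function gives

$$\mu^Y\{x_n\in U\}=E_{\mu^Y}A_n(U;X). \tag{4}$$

Let $p=(p_n)$ assign a probability vector to every vertex, and put $\|p-q\|=\max_n\|p_n-q_n\|_{TV}$. For $f:S^V\to\mathbb R$, let $f(p)$ be the expectation of $f(X)$ when the $x_n$ are independent with laws $p_n$. The MER operator is

$$(Tp)_n(j)=A_n(j;p).$$

Define the *sensitivity* of $f$ by

$$s(f)=\max_X\sum_m\delta_mf(X),\qquad \delta_mf(X)=\max_{i,j}|f(X^{m,i})-f(X^{m,j})|,$$

and put

$$\alpha(Y)=\max_{n}\max_{U\subset S}s\big(A_n(U;\cdot)\big).$$

A model is *$\alpha$-contractive* if $\alpha(Y)\le\alpha$ for every $Y$.

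An estimator is *$R$-local* if its estimate at $n$ is a function of the model and of the observations within distance $R$ of $n$. This includes $R$ iterations of MER, MDR, or any other algorithm that exchanges messages along the edges.

## III. A Uniform Error Bound

Let $f_{m,j}(p)$ denote the value of $f(p)$ when $p_m$ is replaced by the point mass at $j$. Averaging the definition of $s(f)$ gives

$$\sum_m\max_{i,j}|f_{m,i}(p)-f_{m,j}(p)|\le s(f). \tag{5}$$

*Lemma 1:* The Lipschitz constant of $p\mapsto f(p)$ is $s(f)$. Hence the Lipschitz constant of $T$ is $\alpha(Y)$.

The proof is in Appendix A. The next lemma compares $\mu^Y$ with a product distribution.

*Lemma 2:* If $\|A_m(\cdot\,;X)-q_m\|_{TV}\le\gamma$ for all $m$ and $X$, then every $f$ satisfies

$$|E_{\mu^Y}f-f(q)|\le\gamma\, s(f).$$

*Proof:* For $0\le t\le1$, let $q^{X,t}$ be obtained by moving each $q_m$ a fraction $t$ of the way to the point mass at $x_m$. Fix $t>0$ and put

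$$g(X)=f(q^{X,t}),\qquad g_{m,j}(X)=f_{m,j}(q^{X,t}).$$

By multilinearity, $g(X^{m,j})-g(X)=t[g_{m,j}(X)-g_{m,x_m}(X)]$. With expectations taken under $\mu^Y$, (3) becomes

$$\sum_mE\,g_{m,x_m}(X)=\sum_mE\sum_jA_m(j;X)\,g_{m,j}(X).$$

It follows that

$$\begin{aligned}\frac{d}{dt}E f(q^{X,t})&=\sum_mE\Big[g_{m,x_m}(X)-\sum_jq_m(j)\,g_{m,j}(X)\Big]\\&=E\sum_m\sum_j[A_m(j;X)-q_m(j)]\,g_{m,j}(X).\end{aligned}$$

By (5), the last expression has absolute value at most $\gamma s(f)$. Integrate from $0$ to $1$. ∎

*Theorem 1:* Suppose that $\alpha(Y)\le\alpha$. The characteristics need not be consistent.

a) Every fixed point $p$ of $T$ satisfies $|p_n(U)-\mu^Y\{x_n\in U\}|\le\alpha^2$ for all $n$ and $U$.

b) Let $S=\{0,1\}$, and let $q_m(1)$ be the midpoint of the range of $A_m(1;\cdot)$. Then $Tq$ is a 1-local estimator, and $|(Tq)_n(1)-\mu^Y\{x_n=1\}|\le\alpha^2/2$ for all $n$.

*Proof:* For a), apply Lemma 1 to $p$ and the point mass at $X$. Since $Tp=p$, this gives $\|A_m(\cdot\,;X)-p_m\|_{TV}\le\alpha$. Now use Lemma 2 with $f=A_n(U;\cdot)$, together with (4).

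For b), Lemma 1 shows that the range of $A_m(1;\cdot)$ has length at most $\alpha$, so Lemma 2 applies with $\gamma=\alpha/2$. Each $q_m$ depends only on $y_m$, so $Tq$ is 1-local. ∎

For the families considered in [2], $\alpha(Y)=O(c)$. Part a) therefore contains the local optimality property and makes it uniform in the graph.

## IV. Optimality Among Local Algorithms

From now on $S=\{0,1\}$, and each label is observed through a binary symmetric channel with error probability $w$.

*Theorem 2:* Let $0<\alpha<1$ and $\varepsilon>0$, and let $0<w<1/2$ satisfy $w\le1-\alpha$. There is an integer $d$ with the following property. For every $R$ there are an $\alpha$-contractive Gibbs field on a graph of maximum degree at most $d$, a vertex $o$, and observations $Y^+,Y^-$ that agree within distance $R$ of $o$, such that

$$\mu^{Y^+}\{x_o=1\}\ge\kappa(\alpha)\alpha^2-\varepsilon,\qquad \mu^{Y^-}\{x_o=1\}\le\varepsilon. \tag{6}$$

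Moreover, the MER fixed point for $Y^+$ has $p_o(1)\le\varepsilon$. If the characteristics are not required to be consistent, the same holds with $\kappa(\alpha)$ replaced by 1.

An $R$-local estimator returns the same value at $o$ for $Y^+$ and $Y^-$. On one of them it errs by at least half the gap in (6). Together with Theorem 1, this gives the main result.

*Corollary:* Let $\alpha$ and $w$ be as in Theorem 2, and let $R\ge1$. Take suprema over all binary $\alpha$-contractive models, observations, and vertices. Let $\mathcal E_{\rm MER}$ be the supremum of the error of the MER fixed point, and let $\mathcal E_R$ be the least such supremum among $R$-local estimators. For Gibbs fields,

$$\kappa(\alpha)\alpha^2\le \mathcal E_{\rm MER}\le\alpha^2,\qquad \tfrac12\kappa(\alpha)\alpha^2\le \mathcal E_R\le\tfrac12\alpha^2 .$$

For characteristics that need not be consistent, $\mathcal E_{\rm MER}=\alpha^2$ and $\mathcal E_R=\alpha^2/2$.

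The construction is a tree of blocks of $k$ vertices. In a block, the first label 1 is hard to create, but it makes further ones easier. A very small change in the probability of that first label can then change the $k$th root of the frequency of all-one blocks by an amount of order $\alpha$. We first show that such a root can be measured with sensitivity close to 1.

### A. A Statistic With Sensitivity Close to One

Fix $0<\eta<1$ and an integer $k$ with $\sum_{l=1}^k1/l\ge1/\eta$. For $z\in\{0,1\}^k$, put

$$\sigma_l(z)=\binom kl^{-1}\sum_{|I|=l}\ \prod_{i\in I}(z_i+\eta),\qquad l=1,\dots,k.$$

The vector $\sigma(z)$ lies in the box $\prod_l[\eta^l,(1+\eta)^l]$. For $\xi$ in this box, define $F(\xi)>0$ by

$$\sum_{l=1}^k\frac{\xi_l}{l\,F(\xi)^l}=\frac1\eta. \tag{7}$$

The implicit function theorem shows that $F$ is smooth. For a distribution $Q$ on $\{0,1\}^k$, write $F(Q)=F(E_Q\sigma)$. This is a Lipschitz function of $Q$ in total variation. For $M$ blocks $z^1,\dots,z^M$, put

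$$\Phi=F\Big(\frac1M\sum_{i=1}^M\sigma(z^i)\Big).$$

Let $\theta=1/(1-e^{-1/\eta})$, so that $1<\theta<2$.

*Lemma 3:* With $C$ depending only on $k$ and $\eta$:

a) $s(\Phi)\le1+\eta+C/M$.

b) If the blocks are independent with law $Q$, then $E|\Phi-F(Q)|\le C/\sqrt M$.

c) $F(Q)\ge(\eta\,Q(\mathbf 1)/k)^{1/k}$, where $\mathbf 1$ is the all-one block.

d) If the labels under $Q$ are independent and equal 1 with probability $a\in[0,1]$, then $a+\eta\le F(Q)\le\theta(a+\eta)$.

The proof is in Appendix B. By d), the point mass at the all-zero block has $F<2\eta$.

### B. The Common Part of the Construction

*The channel.* Let $Y^+$ be the all-one observation. We shall prescribe the tensors $a_n(X)=A_n(1;X)$ for $Y^+$. They determine the local characteristics through (2). Changing $y_n$ to 0 replaces $a_n$ by $\psi(a_n)$, where

$$\psi(a)=\frac{\lambda a}{1-a+\lambda a},\qquad \lambda=\Big(\frac w{1-w}\Big)^2 .$$

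We have $\psi(a)<a$ on $(0,1)$. The derivative $\psi'(a)=\lambda/(1-(1-\lambda)a)^2$ is at most 1 on $[0,1-w]$, and this interval contains $[0,\alpha]$. The model is therefore $\alpha$-contractive provided that

$$a_n\le\alpha\quad\text{and}\quad s(a_n)\le\alpha\qquad\text{for all }n. \tag{8}$$

*The parameters.* For $0<\beta<\alpha$, put $r=\beta\kappa(\beta)$ in the Gibbs case and $r=\beta$ in the unconstrained case. Choose $\beta$ so that $\beta r$ is within $\varepsilon/2$ of $\kappa(\alpha)\alpha^2$ or $\alpha^2$, respectively. Then choose $\eta>0$ so small that

$$\begin{gathered}\beta(1+4\eta)<\alpha,\qquad 6\eta\le r,\qquad 4\eta\le\varepsilon(1-\alpha),\\ \theta\,(\psi(r)+\eta)\le r-4\eta.\end{gathered} \tag{9}$$

The remaining parameters are chosen in the following order:

1. a large $k\ge\eta^{-2}$, admissible in Section IV-A;
2. a small $\rho_0\in(0,\rho_1)$, where $\rho_1=\beta/k$;
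3. a large $M$, in particular large enough that $s(\Phi)\le1+2\eta$;
4. a depth $D\ge2$ with $D>R$ and $\alpha^D\le\varepsilon/2$.

Below, $C$ denotes constants that do not depend on $M$ or $D$.

Choose a smooth function $\rho:\mathbb R\to[\rho_0,\rho_1]$ that equals $\rho_0$ on $(-\infty,r-3\eta]$, equals $\rho_1$ on $[r-2\eta,\infty)$, and satisfies $|\rho'|\le2\rho_1/\eta\le2\beta\eta$. Choose also a smooth nondecreasing $\zeta\le1$ with $\zeta'\le1$ and $\zeta(t)=t$ for $t\le r$. Then

$$s(\rho(\Phi))\le4\beta\eta,\qquad s(\beta\zeta(\Phi))\le\beta(1+2\eta). \tag{10}$$

*The graph.* Take a complete $M$-ary tree of depth $D$. Its root is the single vertex $o$, and every other node is a block of $k$ vertices. A *family* is a non-leaf node together with its $M$ children. Two vertices are adjacent if they lie in a common family. The maximum degree is at most $d=2k(M+1)$, and the leaf vertices are at distance $D$ from $o$.

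Let $Y^-$ equal 0 on the leaf vertices and 1 elsewhere. At any non-leaf node, $\Phi$ denotes the statistic of its children.

Call a block distribution $Q$ *high* if $F(Q)\ge r-\eta$ and *low* if $F(Q)\le r-4\eta$. Suppose that the children of a node are independent with a common law. Lemma 3b) and Markov's inequality show that, except with probability $C/\sqrt M$,

$$\rho(\Phi)=\begin{cases}\rho_1&\text{if that law is high,}\\ \rho_0&\text{if that law is low.}\end{cases} \tag{11}$$

In each of the two cases we shall verify (8) and the following three properties.

**P1.** Under $\mu^{Y^+}$ and $\mu^{Y^-}$, the children of each node are independent and identically distributed. The labels in a leaf are independent and equal 1 with probability $r$ and $\psi(r)$, respectively. Also, $a_o=\beta\zeta(\Phi)$.

**P2.** A block whose children have a high law has a high law. A block whose children have a low law has a law with $F\le2\eta$.

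**P3.** At the all-zero configuration, $a_n\le2\eta$ for every vertex $n$ outside the leaves.

These properties imply the theorem, as follows. By Lemma 3d) and (9), the leaves are high under $Y^+$ and low under $Y^-$. Since $2\eta\le r-4\eta$, induction with P2 shows that the children of $o$ are high under $Y^+$ and have $F\le2\eta$ under $Y^-$. For large $M$, (4) and Lemma 3b) then give

$$\mu^{Y^+}\{x_o=1\}\ge\beta(r-2\eta),\qquad \mu^{Y^-}\{x_o=1\}\le3\eta .$$

With (9), this proves (6).

Now let $p$ be the MER fixed point for $Y^+$. The function $a_n$ depends only on the labels in $B(n)$. By P3 and Lemma 1, every vertex outside the leaves satisfies

$$p_n(1)\le2\eta+\alpha\max_{m\in B(n)}p_m(1).$$

Iterating $D$ times gives $p_o(1)\le2\eta/(1-\alpha)+\alpha^D\le\varepsilon$.

### C. Gibbs Fields

For $0<\rho\le\rho_1$, put $b_0=\rho$ and $b_l=\beta l/k$ for $1\le l<k$. Writing $|z|$ for the number of ones in $z$, define a block distribution by

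$$Q_\rho(z)\ \propto\ \prod_{l=0}^{|z|-1}\frac{b_l}{1-b_l}.$$

Under $Q_\rho$, a label equals 1 with conditional probability $b_l$ when $l$ of the other labels equal 1.

Generate a random configuration from the leaves upward:

- The leaf labels are independent and equal 1 with probability $r$.
- Each other block is drawn from $Q_{\rho(\Phi)}$.
- Finally, $x_o=1$ with probability $\beta\zeta(\Phi)$.

The resulting distribution $\mu$ is positive and is a product of factors on cliques of $G$. Take the Gibbs field

$$P\{X\}\propto\mu(X)\,\big(w/(1-w)\big)^{\sum_nx_n}$$

as the prior. Then $\mu^{Y^+}=\mu$. The distribution $\mu^{Y^-}$ is generated in the same way, with $\psi(r)$ in place of $r$ at the leaves. This proves P1.

*Verification of P2.* Let $W_l$ be the total unnormalized weight under $Q_{\rho_1}$ of the blocks with $l$ ones. Then $W_0=1$, $W_1\le\beta/(1-\beta)$, and

$$\frac{W_{l+1}}{W_l}=\frac{k-l}{l+1}\cdot\frac{\beta l}{k-\beta l}\le\beta\qquad(1\le l<k).$$

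The normalizing constant thus lies between 1 and $1+\beta/(1-\beta)^2$. Stirling's formula and a Riemann sum give, as $k\to\infty$,

$$\frac1k\log Q_{\rho_1}(\mathbf 1)\ \to\ \int_0^1\log\frac{\beta t}{1-\beta t}\,dt=\log\beta+\frac{1-\beta}\beta\log(1-\beta)=\log r .$$

By Lemma 3c), we may choose $k$ so that $F(Q_{\rho_1})>r-\eta$. As $\rho\to0$, $Q_\rho$ tends to the point mass at zero, so we may then choose $\rho_0$ with $F(Q_{\rho_0})<2\eta$.

By (11), the law of a block with high children is within $C/\sqrt M$ of $Q_{\rho_1}$ in total variation. With low children it is within $C/\sqrt M$ of $Q_{\rho_0}$. Hence P2 holds for large $M$.

*Verification of (8) and P3.* Let $h_n(X)$ be the conditional probability of $x_n=1$ computed only from the factor that generates the node of $n$. It equals $r$ in a leaf, $\beta\zeta(\Phi)$ at the root, and $b_l$ in any other block, where $b_0=\rho(\Phi)$. Consecutive $b_l$ differ by at most $\beta/k$, so (10) gives

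$$h_n\le\beta,\qquad s(h_n)\le\beta(1+4\eta). \tag{12}$$

At the root, $a_o=h_o$. Any other vertex $n$ also enters the factor that generates its parent node. The logarithm of that factor has the form $L(z,\xi)$, where $z$ is the configuration of the parent and $\xi$ is the average of $\sigma$ over the parent's children. The first two derivatives of $L$ in $\xi$ are bounded independently of $M$ and $D$. Put

$$\Delta_n(X)=L(z,\xi(X^{n,1}))-L(z,\xi(X^{n,0})).$$

Then

$$a_n=\frac{h_ne^{\Delta_n}}{1-h_n+h_ne^{\Delta_n}}. \tag{13}$$

A change of one label moves $\xi$ by at most $C/M$, so $|\Delta_n|\le C/M$. To bound $s(\Delta_n)$, consider three kinds of vertices $m$.

- For the at most $2k$ vertices in the block of $n$ or in its parent, $\delta_m\Delta_n\le C/M$.
- For the fewer than $kM$ vertices in sibling blocks, $\delta_m\Delta_n$ is the absolute value of a mixed second difference of $L$. It is at most $C/M^2$.
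- No other vertex affects $\Delta_n$.

Hence $s(\Delta_n)\le C/M$. The partial derivatives of (13) in $h_n$ and $\Delta_n$ are bounded by $e^{|\Delta_n|}$ and $1/4$, respectively. Therefore

$$|a_n-h_n|\le C/M,\qquad s(a_n)\le e^{C/M}s(h_n)+C/M .$$

Together with (9) and (12), this proves (8) for large $M$.

At the all-zero configuration, $h_n\le\rho_1\le\eta$ in every non-leaf block, and $a_o\le\Phi<2\eta$. So P3 also holds for large $M$. This completes the Gibbs case.

### D. Characteristics That Need Not Be Consistent

Here $r=\beta$. In every non-leaf block, call one vertex the *leader*. Define the tensors as follows.

- At a leader, $a_n=\rho(\Phi)$.
- At the other vertices of a non-leaf block, $a_n=\beta$ if the leader has label 1, and $a_n=\rho_0$ otherwise.
- In the leaves, $a_n=r$.
- At the root, $a_o=\beta\zeta(\Phi)$.

Conditions (8) and P3 follow at once from (9) and (10).

To find the stationary law, give the vertices independent rate-one Poisson clocks on the whole time axis, and redraw a label whenever its clock rings. The dependences are acyclic, so a stationary process can be built from the leaves upward. Its law at a fixed time satisfies (3).

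The children of a node evolve as independent, identically distributed stationary processes, and they are independent of the clocks in that node. This proves P1. It also shows that (11) holds at the last ring of the leader, even conditionally on all the clocks in its block.

Suppose that the children are high. With probability $1/k$, the last ring of the leader precedes the last rings of the other $k-1$ vertices of its block. Given this event, the leader has label 1 with probability at least $\rho_1/2$ for large $M$. All the others then have label 1 with probability $\beta^{k-1}$. The law $Q$ of the block therefore satisfies $Q(\mathbf 1)\ge\beta^k/(2k^2)$, and Lemma 3c) gives

$$F(Q)\ge\beta\Big(\frac{\eta}{2k^3}\Big)^{1/k}\ge r-\eta$$

for large $k$.

Suppose that the children are low. The leader has label 1 with probability at most $\rho_0+C/\sqrt M$, and each other vertex with probability at most $2\rho_0+C/\sqrt M$. Thus $Q$ is within $k(2\rho_0+C/\sqrt M)$ of the point mass at zero. For small $\rho_0$ and large $M$ it follows that $F(Q)\le2\eta$. This proves P2 and completes the proof of Theorem 2. ∎

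## V. Conclusion

Under the contraction criterion, the second-order accuracy of MER holds uniformly over all finite graphs, and no local algorithm improves the order in the worst case. For two labels, the observations at the immediate neighbors already suffice to come within a factor $e$ of the optimum. Convergence alone also gives no protection near the boundary of the criterion. As $\alpha\to1$ with $w\le1-\alpha$, MER can converge geometrically to an estimate near 0 for a label whose *a posteriori* probability is near 1.

The lower bound extends to the limit of any other relaxation whose convergence is uniform over the depths $D$ in our construction. Such a limit is uniformly approximated by $R$-local estimators, and the degree in Theorem 2 does not depend on $R$.

The bound has limits. It concerns the worst observations, its examples have large cliques, and the radius is fixed before the graph is chosen. It makes no claim about average error, pairwise fields, or a fixed graph as $c\to0$. For Gibbs fields, the exact constant between $\kappa(\alpha)$ and 1 remains undetermined.

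## Appendix A: Proof of Lemma 1

Along the segment from $q$ to $p$, the derivative of $f$ is

$$\sum_m\sum_j[p_m(j)-q_m(j)]\,f_{m,j}.$$

By (5), its absolute value is at most $s(f)\|p-q\|$.

Conversely, let $X$ attain $s(f)$, and let $i_m$ and $j_m$ maximize and minimize $f(X^{m,\cdot})$. Starting from the point mass at $x_m$, obtain $p_m$ by moving mass $t$ to $i_m$, and obtain $q_m$ by moving mass $t$ to $j_m$. Then $\|p-q\|\le t$ and $f(p)-f(q)=t\,s(f)+O(t^2)$, so the constant cannot be lowered.

The statement about $T$ follows from

$$\|Tp-Tq\|=\max_{n,U}|A_n(U;p)-A_n(U;q)|.$$

∎

## Appendix B: Proof of Lemma 3

a) Let $\xi$ be the average of $\sigma$ over the blocks, and put $\xi_0=\sigma_0=1$. Put $u_l=\xi_lF^{-l}$ and $u=\sum_{l=1}^ku_l$. By (7), $u\ge1/\eta$. Differentiating (7) gives

$$\frac{\partial F}{\partial\xi_l}=\frac{F^{1-l}}{l\,u}>0 .$$

Changing a label $z_i$ from 0 to 1 increases $\xi_l$ by $M^{-1}\partial\sigma_l/\partial z_i\ge0$. Within each block,

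$$\sum_i\frac{\partial\sigma_l}{\partial z_i}=l\,\sigma_{l-1}.$$

Apply Taylor's theorem to each of the $kM$ labels, with remainder at most $C/M^2$ for each. Summing, we get

$$\sum_m\delta_m\Phi\le\sum_{l=1}^k\frac{\partial F}{\partial\xi_l}\,l\,\xi_{l-1}+\frac CM=\frac{1+u-u_k}{u}+\frac CM\le1+\eta+\frac CM .$$

b) Each coordinate of $\xi$ is an average of $M$ bounded independent variables, so its variance is at most $C/M$. The claim follows because $F$ is Lipschitz on the box.

c) Keep only the term $l=k$ in (7), and use $E_Q\sigma_k\ge Q(\mathbf 1)$.

d) Here $E_Q\sigma_l=(a+\eta)^l$. Thus $v=(a+\eta)/F(Q)$ solves $\sum_{l=1}^kv^l/l=1/\eta$. The choice of $k$ gives $v\le1$. If $v<1$, comparison with the infinite series gives $-\log(1-v)\ge1/\eta$. In either case $1/\theta\le v\le1$. ∎
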